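# VOUCH: a Sample-Optimal Protocol for Verifying Convex Learning with a Possibly Adversarial Prover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of PAC verification for convex learning. A verifier with few trusted samples interacts with an untrusted prover. It must *(a)* output an $\epsilon$-optimal model when the prover is honest, and *(b)* otherwise either reject or still output an $\epsilon$-optimal model. We propose VOUCH, a one-message protocol that verifies every $d$-dimensional convex problem that is Lipschitz in an arbitrary norm with $O(\sqrt d/\epsilon^2)$ samples. Learning such a problem can require $\Omega(d/\epsilon^2)$ samples. For $\alpha$-exp-concave losses the optimal number is
$$\Theta\Big(\min\Big\{\frac{\sqrt d}{\epsilon^2},\ \frac{d^{3/4}+\sqrt d/\alpha}{\epsilon}\Big\}\Big).$$
In particular, bounded least squares at high accuracy costs $d^{3/4}/\epsilon$. We also find the optimal rate in every $\ell_p$ geometry with $p\ge2$, and show that without convexity no saving is possible in general. The verifier's bounds are tight up to constants and assume nothing about the data distribution.

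## I. Introduction

Training is often delegated to a party that has more data than the eventual user of the model. A holdout set tells the user how large the model's loss is, but not whether a much better model exists. Goldwasser *et al.* [2] introduced *PAC verification* to ask when near-optimality can be checked with fewer samples than learning requires. They, and later Mutreja and Shafer [3], called for protocols that cover further natural learning problems. For general convex learning, which includes support vector machines and linear and logistic regression, we know of no earlier distribution-free bound better than that of learning from scratch. We settle this case.

Our starting point is the VALID protocol of Bakshi *et al.* [1] for decentralized learning with Byzantine agents. VALID leaves training unprotected and validates the outcome from gradients at the final model. An *optimality check* tests that they average to zero, and a *heterogeneity check* limits their dispersion. We use the same pair of checks, with data points in place of agents.

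The new difficulty is to choose the norm in which the checks are made. A norm that saves samples must be adapted to the gradient covariance, which the verifier cannot afford to estimate. We build it from gradients supplied by the prover, in a way that remains sound even if all of them are fabricated. For fast rates this is not enough, because the prover can also lie about curvature. The cost of ruling out that lie produces the exponent $3/4$.

| Losses | Learning [12]–[15] | Verification (this paper) |
|---|---|---|
| Convex, any norm | $d/\epsilon^2$ | $\sqrt d/\epsilon^2$ |
| Bounded least squares | $d/\epsilon$ | $\min\{\sqrt d/\epsilon^2,\ d^{3/4}/\epsilon\}$ |
| Convex, $\ell_p$, $p\ge2$, large $d$ | $\epsilon^{-p}$ | $\epsilon^{-\max\{2,p/2\}}$ |

*Outline of the paper:* Section II sets up the problem and Section III states the results. Section IV describes the protocol and Section V gives examples. The proofs are in the appendix.

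*Related work:* Square-root savings were obtained for multi-thresholds in [2] and for unions of intervals in [3]. The latter paper also proves an $\Omega(\sqrt d/\epsilon^2)$ lower bound for VC dimension $d$. Gur *et al.* [4] treat Boolean classes under the uniform distribution. Proofs for distribution testing [5] use a number of samples proportional to the square root of the domain size, which may be infinite here. Bun *et al.* [6] relate PAC verification to identity testing against a class of distinguishers. Statistical query algorithms can be verified [3], [7]. However, efficient query algorithms for convex optimization over the cube need tolerance about $\epsilon/\sqrt d$ [8], so checking the queries saves nothing.

In linear regression with known design covariance, the explained variance can be tested with order $\sqrt d$ samples [9], [10]. Unknown covariance is known to make such tasks harder [10], [11]. These works concern the square loss under assumptions on the design.

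Several of our tools have precedents. Testing a mean through inner products is classical [16], and guarding that test with higher powers of inner products appears in [17]. Our whitening is a matrix analogue of the reweighting used in distribution testing [18], [19], and its leave-out analysis is in the style of [20]. The lower bounds use Paninski's construction [21] and the second-moment calculation for planted partitions [22]. The threshold at $p=4$ corresponds to one found by Waggoner for discrete distributions [23].

## II. Preliminaries

### A. Learning Problem

A problem consists of a compact convex set $K\subset\mathbb R^d$, a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a measurable loss $f:K\times\mathcal Z\to\mathbb R$. These are known to both parties. Data come from an unknown distribution $P$ on $\mathcal Z$. The excess risk of $x\in K$ is
$$\mathcal E_P(x)=\max_{y\in K}\ \mathbb E_{z\sim P}\,[f(x,z)-f(y,z)].$$
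Fix $\epsilon\in(0,1]$. We call $x$ *admissible* if $\mathcal E_P(x)\le\epsilon$.

### B. Protocols and Adversaries

The verifier draws $n$ independent samples from $P$, and the honest prover draws $N$. They exchange messages, and the verifier outputs a point of $K$ or the alarm $\perp$. An adversarial prover knows $P$ and may send anything. It sees the verifier's messages, but not its samples or random coins.

### C. Protocol Objectives

Following [2], a protocol *$\epsilon$-verifies* the problem if the following hold for every $P$.

- *a) Completeness.* With the honest prover, the output is admissible with probability at least $0.9$.
- *b) Soundness.* With any prover, the output is an inadmissible model with probability at most $0.1$.

### D. Assumptions

**Assumption 1** (Lipschitz loss). For all $x,y\in K$ and all $z$, $|f(x,z)-f(y,z)|\le\|x-y\|\le1$.

**Assumption 2** (Curvature $\alpha\in[0,1]$). For all $z$, $f(\cdot,z)$ is convex and $e^{-\alpha f(\cdot,z)}$ is concave on $K$.

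The case $\alpha=0$ is plain convexity. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. By John's theorem, we may choose coordinates in which
$$|u|\le\|u\|\le\sqrt d\,|u|,\qquad \|g\|_*\le|g|\le\sqrt d\,\|g\|_*. \tag{1}$$

## III. Main Results

With the convention $1/0=\infty$, let
$$n^*(d,\alpha,\epsilon)=\min\Big\{\frac{\sqrt d}{\epsilon^2},\ \frac{d^{3/4}}{\epsilon}+\frac{\sqrt d}{\alpha\epsilon}\Big\}.$$

**Theorem 1** (The VOUCH protocol). *Under Assumptions 1 and 2, VOUCH has the following guarantees, with universal constants.*

A. **Correctness:** *It $\epsilon$-verifies the problem.*

B. **Sample complexity:** *$n=O(n^*(d,\alpha,\epsilon))$ and $N=O(d\log(2d/\epsilon)/\epsilon^2)$.*

C. **Communication complexity:** *There is one message, consisting of $d+2$ vectors in $\mathbb R^d$.*

**Remark 1.** The two honest parties together form a learner, so for $\alpha=0$ the prover's sample size is optimal up to the logarithm. We do not claim that $N$ is optimal in the other cases.

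**Theorem 2** (Optimality of VOUCH). *Let $d\ge1$, $\alpha\in[0,1]$ and $\epsilon\le1/1600$. The following hold for any number of rounds and any $N$.*

A. *Some problem satisfying Assumptions 1 and 2 requires $n=\Omega(n^*(d,\alpha,\epsilon))$. For $\alpha=1$ it is a least-squares problem.*

B. *Some non-convex problem satisfying Assumption 1 requires $n=\Omega(d/\epsilon^2)$.*

Under Assumption 1 alone, standard chaining gives a learner with $O(d/\epsilon^2)$ samples. Part B therefore says that the saving disappears without convexity.

**Theorem 3** ($\ell_p$ geometry). *Let $2\le p<\infty$, $\epsilon\le1/1600$ and $d_\epsilon=\min\{d,\epsilon^{-p}\}$. In the worst case over convex problems satisfying Assumption 1 in the $\ell_p$ norm, the optimal verifier sample size is*
$$\Theta\big(\max\{1,\ d_\epsilon^{1/2-2/p}\}/\epsilon^2\big),$$
*with constants depending only on $p$. One message and $N=O(d\log(2d/\epsilon)/\epsilon^2)$ suffice.*

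## IV. The VOUCH Protocol

Put $\eta=\epsilon/18$. Since the loss may be non-smooth, both parties use a Moreau envelope of its Lipschitz extension:
$$\tilde f(x,z)=\min_{y\in K}\{f(y,z)+\|x-y\|\},\qquad h(x,z)=\min_{w\in\mathbb R^d}\Big\{\tilde f(x-w,z)+\frac d{2\eta}|w|^2\Big\}.$$
"Gradient" always means $g(x,z)=\nabla_xh(x,z)$. Define
$$\operatorname{gap}(x,v)=\max_{y\in K}\langle v,x-y\rangle .$$
For $x\in K$, this is $1$-Lipschitz in $v$ with respect to $\|\cdot\|_*$.

### A. Learning Phase

Let $N_0=\lceil C_0\,d\log(2d/\epsilon)/\epsilon^2\rceil$ for a large universal constant $C_0$. The honest prover finds a minimizer $x\in K$ of the average of $h$ over $N_0$ samples. It computes gradients $g_1,\dots,g_{N_0}$ at $x$ on $N_0$ fresh samples, and their average $\hat\mu$. It sends
$$(x,\hat\mu,g_1,\dots,g_d).$$

### B. Validation Phase

*1) Primitive:* The procedure $\mathrm{Test}(V,c,\tau,H)$ examines the claim that a random vector $V$ has mean close to $c$. It sets $m=\lceil7200H/\tau\rceil$ and draws independent copies $W_1,\dots,W_m,W'_1,\dots,W'_m$ of $W=V-c$. It accepts if both checks below pass.

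- **Optimality check:** $T:=m^{-2}\sum_{i,j}\langle W_i,W'_j\rangle\le2\tau$.
- **Heterogeneity check:** $U:=m^{-2}\sum_{i,j}\langle W_i,W'_j\rangle^2\le400H^2$.

The second check detects a prover who tries to defeat the first by inflating its variance.

*2) Local Validation:* The verifier outputs $\perp$ unless
$$x\in K,\qquad \|\hat\mu\|_*\le1,\qquad \max_{j\le d}\|g_j\|_*\le1,\qquad \operatorname{gap}(x,\hat\mu)\le2\eta .$$
This step uses no data.

*3) Global Validation:* The verifier forms $M=\lambda I+\frac1k\sum_{j=1}^kv_jv_j^\top$ in one of two ways. It uses Mode 1 if the first term in $n^*$ attains the minimum, and Mode 2 otherwise.

- **Mode 1:** $\lambda=1$, $k=d$, and $v_j=g_j$ are the prover's vectors.
- **Mode 2:** $\lambda=8\epsilon/\alpha$, $k=\lceil d^{3/4}/\epsilon\rceil$, and the $v_j$ are gradients at $x$ on $k$ of the verifier's own samples.

On fresh samples $z$, it then runs $\mathrm{Test}(V,c,\tau,H)$ with
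$$V=M^{-1/2}g(x,z),\quad c=M^{-1/2}\hat\mu,\quad \tau=\frac{\eta^2}\lambda,\quad H=40\sqrt d\,\max\Big\{1,\frac d{k\lambda}\Big\}.$$
It outputs $x$ if the test accepts, and $\perp$ otherwise.

The verifier runs in polynomial time, given the coordinates (1) and oracles for $g$, for $\|\cdot\|_*$, and for membership in and linear optimization over $K$.

## V. Examples

Consider linear prediction with features $v$ in a bounded set $\mathcal X$ that spans $\mathbb R^d$. Suppose $|\langle x,v\rangle|\le1/2$ on $K\times\mathcal X$, and take $\|u\|=\sup_{v\in\mathcal X}|\langle u,v\rangle|$. Every loss that is $1$-Lipschitz in the prediction $t$ then satisfies Assumption 1.

The hinge and absolute losses satisfy Assumption 2 with $\alpha=0$. The logistic loss satisfies it with $\alpha=e^{-1/2}$, and the square loss $\frac12(t-y)^2$ with $|y|\le1/2$ satisfies it with $\alpha=1$. Theorem 1 covers all four, with no condition on the feature covariance and no assumption that the model is well specified.

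## Appendix

### A. Properties of the Building Blocks

We repeatedly use the fact that $0\preceq X\preceq Y$ implies $\|X\|_F\le\|Y\|_F$.

**Lemma 4** (Smoothed gradients). *Let $x,y\in K$ and $z\in\mathcal Z$. Put $t=\langle g(x,z),y-x\rangle$ and $D=f(y,z)-f(x,z)$. Then*
$$\|g(x,z)\|_*\le1,\qquad \|g(x,z)-g(y,z)\|_*\le(d/\eta)\|x-y\|,$$
*and*
$$D\ge t-\eta, \tag{2}$$
$$D\ge t+\alpha t^2/16-4\eta. \tag{3}$$

*Proof.* The function $\tilde f$ is convex, is $1$-Lipschitz in $\|\cdot\|$, and equals $f$ on $K$. Its Moreau envelope $h$ inherits the first two properties and has a $(d/\eta)$-Lipschitz gradient in the Euclidean norm. With (1), this gives both gradient bounds.

Since $\tilde f$ is $\sqrt d$-Lipschitz in $|\cdot|$, we have $\tilde f-\eta/2\le h\le\tilde f$. Convexity of $h$ now gives (2), which implies (3) when $\alpha=0$.

Let $\alpha>0$, and note that $|D|\le1$. Concavity of $e^{-\alpha f}$ and the bound $\log\cosh r\ge r^2/4$ for $|r|\le1$ give
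$$f\Big(\frac{x+y}2,z\Big)-f(x,z)\le\frac D2-\frac1\alpha\log\cosh\frac{\alpha D}2\le\frac D2-\frac{\alpha D^2}{16}.$$
By (2), the left side is at least $t/2-\eta$. Hence $t\le r+2\eta$, where $r=D-\alpha D^2/8$.

The map $\varphi(s)=s+\alpha s^2/16$ is nondecreasing and $2$-Lipschitz on $[-8,8]$. Also $\varphi(r)\le D$, because $r^2\le2D^2$. Therefore $\varphi(t)\le D+4\eta$. ∎

**Lemma 5** (Mean validation). *Suppose $|V|^2\le B$ almost surely, $|c|^2\le B$, and $H\ge\max\{\tau,\sqrt{B\tau}\}$. Let $\nu=\mathbb EV-c$.*

*(a) If $|\nu|^2\le\tau$ and $\|\mathbb EVV^\top\|_F\le H$, then Test accepts with probability at least $0.98$.*

*(b) If $|\nu|^2\ge4\tau$, then Test accepts with probability at most $0.01$.*

*Proof.* Let $\Gamma=\mathbb EWW^\top$ and $s=\|\Gamma\|_F$. Then $\mathbb ET=|\nu|^2$ and $\mathbb EU=s^2$.

For a symmetric kernel $\kappa$, put $\bar\kappa(w)=\mathbb E\kappa(w,W')$. Terms with no common sample are independent, so
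$$\operatorname{Var}\Big(m^{-2}\sum_{i,j}\kappa(W_i,W_j')\Big)\le\frac{\mathbb E\kappa^2}{m^2}+\frac{2\,\mathbb E\bar\kappa^2}m .$$
For $T$, we have $\mathbb E\kappa^2=s^2$ and $\mathbb E\bar\kappa^2=\nu^\top\Gamma\nu\le s|\nu|^2$. For $U$, the bound $|W|^2\le4B$ gives $0\le\kappa\le(4B)^2$ and $0\le\bar\kappa\le4Bs$, and both have mean $s^2$. Thus
$$\operatorname{Var}T\le\Big(\frac sm\Big)^2+2\,\frac sm\,|\nu|^2,\qquad \operatorname{Var}U\le\Big(\frac{4B}m\Big)^2s^2+2\,\frac{4B}m\,s^3 .$$

(a) Since $\Gamma=\operatorname{Cov}V+\nu\nu^\top$, we have $s\le H+\tau\le2H$. Markov's inequality gives $\Pr[U>400H^2]\le0.01$. Also $s/m\le\tau/3600$, so Chebyshev's inequality gives $\Pr[T>2\tau]\le0.01$.

(b) First suppose $s^2\ge800H^2$. Then $4B/m\le H/1800\le s/1800$, so $\operatorname{Var}U\le s^4/600$. The heterogeneity check requires $U\le s^2/2$, which has probability at most $4/600$.

Otherwise $s<29H$, so $s/m\le|\nu|^2/900$ and $\operatorname{Var}T\le|\nu|^4/400$. The optimality check requires $T\le|\nu|^2/2$, which has probability at most $0.01$. ∎

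**Lemma 6** (Whitening). *Let $v_1,\dots,v_k$ be i.i.d. with $|v_j|^2\le d$ and $\mathbb Ev_jv_j^\top=\Sigma$. Then $M=\lambda I+\frac1k\sum_jv_jv_j^\top$ satisfies*
$$\mathbb E\|M^{-1/2}\Sigma M^{-1/2}\|_F^2\le16d\,\max\{1,d/(k\lambda)\}^2 .$$

*Proof.* Put $r=\max\{1,d/(k\lambda)\}$ and $A=dI+\sum_{j\le k}v_jv_j^\top$, so that $M^{-1}\preceq rkA^{-1}$. Draw two more copies, and let $X=[v_{k+1},v_{k+2}]$ and $G=X^\top A^{-1}X$. Then
$$\mathbb E\|M^{-1/2}\Sigma M^{-1/2}\|_F^2=\mathbb E\|\Sigma^{1/2}M^{-1}\Sigma^{1/2}\|_F^2\le r^2k^2\,\mathbb EG_{12}^2 .$$

Let $A_+=A+XX^\top$. Woodbury's identity gives $X^\top A_+^{-1}X=I-(I+G)^{-1}$, whose off-diagonal entry is $G_{12}/\det(I+G)$. Since $G_{11},G_{22}\le1$, the determinant is at most $4$. Hence $G_{12}^2\le16(v_{k+1}^\top A_+^{-1}v_{k+2})^2$. Finally,
$$\sum_{i,j\le k+2}(v_i^\top A_+^{-1}v_j)^2=\operatorname{tr}\big((I-dA_+^{-1})^2\big)\le d .$$
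By exchangeability, each term with $i\ne j$ has expectation at most $d/k^2$. ∎

### B. Proof of Theorem 1

For the transmitted model $x$, write $\mu=\mathbb E_zg(x,z)$ and $\Sigma=\mathbb E_zg(x,z)g(x,z)^\top$.

Once local validation passes, (1) gives $|V|^2,|c|^2\le B:=d/\lambda$. In both modes $\eta\le\lambda$, so $\tau\le1$ and $\sqrt{B\tau}\le\sqrt d$. Lemma 5 therefore applies conditionally on the message and $M$.

The test uses
$$O(H/\tau)=O\Big(\frac{\lambda\sqrt d}{\epsilon^2}+\frac{d^{3/2}}{k\epsilon^2}\Big)$$
samples. In Mode 1 this is $O(\sqrt d/\epsilon^2)$. In Mode 2, including the $k$ samples used for $M$, the total is $O(\sqrt d/(\alpha\epsilon)+d^{3/4}/\epsilon)$. With $N=2N_0$, this proves Part B. Part C holds by construction. It remains to prove Part A.

*1) Honest prover:*

**Lemma 7** (Approximate stationarity). *With probability at least $0.99$, the honest prover's model satisfies $\operatorname{gap}(x,\mu)\le\eta$.*

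*Proof.* Let $\phi_{x,y}(z)=\langle g(x,z),x-y\rangle\in[-1,1]$. By first-order optimality at the prover's $x$, the empirical mean of $\phi_{x,y}$ is nonpositive for every $y\in K$. So it suffices to show that the empirical and true means of $\phi_{x,y}$ differ by at most $\eta$, uniformly over $K\times K$.

The set $K$ has an $\eta^2/(12d)$-net in $\|\cdot\|$ of size at most $(36d/\eta^2)^d$. By Lemma 4, moving $x$ and $y$ to the net changes $\phi_{x,y}$ by at most $(d/\eta+2)\eta^2/(12d)\le\eta/4$. By Hoeffding's inequality, some pair of net points has deviation above $\eta/2$ with probability at most
$$2(36d/\eta^2)^{2d}e^{-N_0\eta^2/8}.$$
This is at most $0.01$ when $C_0$ is large. ∎

Conditionally on $x$, we have $\mathbb E|\hat\mu-\mu|^2\le d/N_0\le\eta^2/100$. In both modes the $v_j$ are i.i.d. gradients at $x$. By Markov's inequality and Lemma 6, each of the events
$$|\hat\mu-\mu|\le\eta,\qquad \|M^{-1/2}\Sigma M^{-1/2}\|_F\le H$$
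has probability at least $0.99$.

Suppose these two events and that of Lemma 7 occur. Then $\operatorname{gap}(x,\hat\mu)\le2\eta$, so local validation passes. Also $|\nu|^2\le\eta^2/\lambda=\tau$, so Lemma 5(a) applies. By (2),
$$\mathcal E_P(x)\le\operatorname{gap}(x,\mu)+\eta\le2\eta\le\epsilon .$$
The output is therefore admissible with probability at least $0.95$.

*2) Adversarial prover:* The message is independent of the verifier's samples, so we may fix it. We need only consider a message that passes local validation and has $\mathcal E_P(x)>\epsilon$.

Let $x^*$ minimize the risk and put $u=x-x^*$. Then $|u|\le\|u\|\le1$ and $\langle\hat\mu,u\rangle\le2\eta$. By the Cauchy–Schwarz inequality,
$$|\nu|^2\ge\frac{\langle\mu-\hat\mu,u\rangle^2}{u^\top Mu}. \tag{4}$$

In Mode 1, (2) gives $\langle\mu-\hat\mu,u\rangle>\epsilon-3\eta=15\eta$. However the $g_j$ were chosen, local validation ensures $|\langle g_j,u\rangle|\le1$, so $u^\top Mu\le2$. By (4), $|\nu|^2\ge4\tau$. By Lemma 5(b), the verifier accepts with probability at most $0.01$.

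In Mode 2, put $w=\lambda+u^\top\Sigma u$. By (3), and since $\epsilon-6\eta\ge\epsilon/2=\alpha\lambda/16$,
$$\langle\mu-\hat\mu,u\rangle>\epsilon-6\eta+\frac\alpha{16}u^\top\Sigma u\ge\frac{\alpha w}{16}.$$
The direction $u$ is fixed before $M$ is drawn, and $\mathbb E\,u^\top Mu\le w$. Hence $u^\top Mu\le20w$ with probability at least $0.95$. On this event, (4) gives
$$|\nu|^2\ge\frac{\alpha^2w}{5120}\ge\frac{\alpha\epsilon}{640}\ge\frac{\alpha\epsilon}{648}=4\tau .$$
By Lemma 5(b), the verifier accepts with total probability at most $0.06$. ∎

### C. Proof of Theorem 2

We use a benign attack, as in [1], [3]: the prover follows the protocol on data simulated from a wrong distribution $P_0$.

Let $\sigma,\sigma'$ be independent and uniform on $\{\pm1\}^d$. Let $P_\sigma$ have density $L_\sigma$ with respect to $P_0$, and put $\Phi(\sigma,\sigma')=\mathbb E_{P_0}L_\sigma L_{\sigma'}\ge0$.

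**Lemma 8** (Benign attack). *No protocol with $n$ verifier samples $\epsilon$-verifies the problem if the following hold:*

*(i) each $x\in K$ is admissible for $P_\sigma$ with probability at most $e^{-0.63d}$ over $\sigma$;*

*(ii) $\Phi(\sigma,\sigma)^n\le e^{0.03d}$ for all $\sigma$;*

*(iii) $\mathbb E\,\Phi(\sigma,\sigma')^n\le1.01$.*

*Proof.* Let the prover act honestly on samples from $P_0$. If the verifier's data also come from $P_0$, it outputs a model with probability at least $0.9$.

By (iii), the $\chi^2$-divergence of $\mathbb E_\sigma P_\sigma^{n}$ from $P_0^{n}$ is at most $0.01$, so their total variation distance is at most $0.05$. With data from a random $P_\sigma$, the verifier thus outputs a model with probability at least $0.85$.

Under $P_0$ the output is independent of $\sigma$. By a change of measure and the Cauchy–Schwarz inequality, the probability of an admissible output under a random $P_\sigma$ is at most
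$$\big(\mathbb E\,\Phi(\sigma,\sigma)^n\cdot e^{-0.63d}\big)^{1/2}\le e^{-0.3}<0.75 .$$
So for some $\sigma$, an inadmissible model is output with probability greater than $0.1$. ∎

All three constructions use $K=[-\frac12,\frac12]^d$ with the $\ell_\infty$ norm, in standard coordinates. Let $J(x,\sigma)$ be the fraction of indices $i$ with $\sigma_ix_i\le0$. The Chernoff bound gives
$$\Pr_\sigma[J(x,\sigma)\le0.01]\le e^{-d\,\mathrm{KL}(0.01\,\|\,0.5)}\le e^{-0.63d}. \tag{5}$$
The overlap $\rho=\langle\sigma,\sigma'\rangle/d$ satisfies
$$\mathbb Ee^{\theta\rho}\le e^{\theta^2/(2d)},\qquad \mathbb Ee^{\theta\rho^2}\le(1-2\theta/d)^{-1/2}. \tag{6}$$
The second bound holds for $0\le\theta<d/2$. It follows from the first by writing $e^{\theta\rho^2}=\mathbb E_Ze^{\sqrt{2\theta}Z\rho}$ with $Z$ standard normal.

*1) Hiding the gradient:* Let $a=\max\{\alpha,800\epsilon\}$ and $b=\sqrt{800a\epsilon}$, so that $b\le a\le1$. For $z=(i,y)\in[d]\times\{\pm1\}$, put
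$$f(x,z)=\tfrac12(ax_i^2-yx_i).$$
As a function of $x_i$, this has $|f'|\le1$ and $f''=a\ge\alpha(f')^2$, so both assumptions hold. For $a=1$ it is a square loss up to an additive constant.

Let $P_0$ be uniform and $L_\sigma=1+by\sigma_i$. Then
$$\mathcal E_{P_\sigma}(x)=\frac a{2d}\sum_i\Big(x_i-\frac{b\sigma_i}{2a}\Big)^2\ge\frac{b^2}{8a}J(x,\sigma)=100\,\epsilon\,J(x,\sigma),$$
so (5) gives (i). Since $\Phi=1+b^2\rho\le e^{b^2\rho}$, conditions (ii) and (iii) hold for $n\le\sqrt d/(100b^2)$, by (6). Therefore
$$n=\Omega\big(\min\{\sqrt d/\epsilon^2,\ \sqrt d/(\alpha\epsilon)\}\big). \tag{7}$$

*2) Hiding the curvature:* Let $b=\max\{d^{-1/4},1600\epsilon\}$ and $\gamma=1600\epsilon/b$. Both are at most $1$. A data point is either a blank, with zero feature vector and zero loss, or a tuple $(i,j,s,y)\in[d]^2\times\{\pm1\}^2$. For a tuple, put
$$v=\tfrac12(e_i+se_j),\qquad f(x,z)=\tfrac12\big(\langle x,v\rangle-y/2\big)^2 .$$
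Both assumptions hold for every $\alpha\le1$.

Under $P_0$ the point is blank with probability $1-\gamma$, and is otherwise a uniform tuple. Let $L_\sigma=1$ on the blank. On tuples, let
$$L_\sigma=1-(1-b)\,s\sigma_i\sigma_j+b\,y\langle\sigma,v\rangle .$$
There are two cases.

- If $s\sigma_i\sigma_j=1$, then $\langle\sigma,v\rangle=\pm1$ and $L_\sigma=b(1+y\langle\sigma,v\rangle)$.
- If $s\sigma_i\sigma_j=-1$, then $\langle\sigma,v\rangle=0$ and $L_\sigma=2-b$.

So $L_\sigma\ge0$, and averaging over $s$ and $y$ shows that its mean is $1$. Under $P_\sigma$, most feature vectors are orthogonal to $\sigma$ when $b$ is small, so the risk is nearly flat in that direction.

In both cases $\mathbb E[y\mid i,j,s]=\langle\sigma,v\rangle$, so $\sigma/2$ minimizes the risk. The marginal density of $(i,j,s)$ relative to $P_0$ is at least $b$. A uniform tuple satisfies $\mathbb E\langle u,v\rangle^2=|u|^2/(2d)$ for every $u$. Hence
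$$\mathcal E_{P_\sigma}(x)=\tfrac12\mathbb E_{P_\sigma}\langle x-\sigma/2,v\rangle^2\ge\frac{\gamma b}{4d}|x-\sigma/2|^2\ge\frac{\gamma b}{16}J(x,\sigma)=100\,\epsilon\,J(x,\sigma),$$
which gives (i).

In computing $\Phi$, the cross terms vanish on averaging over $s$ and $y$. Thus
$$\Phi=1+\gamma(1-b)^2\rho^2+\tfrac12\gamma b^2\rho\le\exp\big(\gamma\rho^2+\tfrac12\gamma b^2\rho\big).$$
Suppose $n\gamma\le\sqrt d/(200b^2)$. Since $b\ge d^{-1/4}$, this implies $n\gamma\le d/200$, which gives (ii). By the Cauchy–Schwarz inequality and (6),
$$\mathbb E\Phi^n\le(1-4n\gamma/d)^{-1/4}\exp\Big(\frac{n^2\gamma^2b^4}{4d}\Big)\le0.98^{-1/4}e^{1/160000}<1.01,$$
which is (iii). Therefore
$$n>\frac{\sqrt d}{200\gamma b^2}=\Omega\big(\min\{\sqrt d/\epsilon^2,\ d^{3/4}/\epsilon\}\big). \tag{8}$$
The larger of (7) and (8) is $\Omega(n^*)$. This proves Part A.

*3) Non-convex losses:* For $z=(S,y)$ with $S\subseteq[d]$ and $y=\pm1$, put
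$$f(x,z)=-y\,\min_i|x_i|\prod_{i\in S}\operatorname{sgn}x_i .$$
This function is $1$-Lipschitz on each orthant and vanishes on their boundaries, so Assumption 1 holds.

Let $P_0$ be uniform and $L_\sigma=1+4\epsilon y\prod_{i\in S}\sigma_i$. The risk under $P_\sigma$ is $-4\epsilon\min_i|x_i|\,\mathbf 1\{\operatorname{sgn}x=\sigma\}$, with minimum $-2\epsilon$. Each $x$ is thus admissible for at most one $\sigma$, which gives (i).

Here $\Phi=1+16\epsilon^2\mathbf 1\{\sigma=\sigma'\}$. If $16\epsilon^2n\le d/100$, then (ii) holds, and
$$\mathbb E\Phi^n\le1+2^{-d}(e^{d/100}-1)\le1.01 .$$
This proves Part B. ∎

### D. Proof of Theorem 3

*1) The protocol:* Let $q=p/(p-1)$ and $R=\min\{d,\eta^{-p}\}$. The conclusions of Lemmas 4 and 7 do not depend on coordinates. We therefore work in the standard ones, where $\|g\|_q\le1$.

The prover sends $x$, a vector $\hat\mu$, and weights $a_1,\dots,a_d$. Split a gradient $g=g(x,z)$ as $g^-+g^+$, where $g^-$ keeps the coordinates with $|g_i|^q\le Ra_i$. Define
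$$M=\operatorname{diag}(a_i^{1-2/p}),\quad V=M^{-1/2}g^-,\quad c=M^{-1/2}\hat\mu,\quad \psi=(|g_i^+|^{q/2})_{i\le d}.$$
Then $|\psi|\le1$. Since $2/q-1=1-2/p$,
$$|V|^2=\sum_i|g_i^-|^q\big(|g_i^-|^q/a_i\big)^{1-2/p}\le B:=R^{1-2/p}.$$

Local validation requires
$$x\in K,\qquad \min_ia_i\ge1/d,\qquad \sum_ia_i\le3,\qquad |c|^2\le B,\qquad \operatorname{gap}(x,\hat\mu)\le4\eta .$$
The verifier then runs the following tests, and outputs $x$ if they accept.

- It runs $\mathrm{Test}(V,c,\eta^2,H)$ with $H=2\max\{1,R^{1/2-2/p}\}$.
- If $R<d$, it also runs $\mathrm{Test}(\psi,0,1/R,R^{-1/2})$. If $R=d$, then $\psi=0$ and this test is unnecessary.

Both tests meet the hypotheses of Lemma 5. For the first, this follows from $B\eta^2\le R^{1-4/p}$. The second uses $O(\sqrt R)$ samples, and $\sqrt R=R^{1/2-2/p}/\eta^2$ whenever it is run. The total is $O(H/\eta^2)$, as claimed.

*2) Adversarial prover:* Put $b_i=\mathbb E|g_i|^q$, so that $\sum_ib_i\le1$. Hölder's inequality gives
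$$\mathbb E|g_i^+|\le(\mathbb E\psi_i)^{2/p}b_i^{1-2/p}.$$
Raise this to the power $q$ and sum over $i$. Since $q/p+q(1-2/p)=1$, a second use of Hölder's inequality gives $\|\mathbb Eg^+\|_q\le|\mathbb E\psi|^{2/p}$.

Likewise $u^\top Mu\le3\|u\|_p^2$ for all $u$, so by duality $\|w\|_q\le2|M^{-1/2}w|$ for all $w$. Hence
$$\|\mu-\hat\mu\|_q\le2|\mathbb EV-c|+|\mathbb E\psi|^{2/p}. \tag{9}$$

If $|\mathbb EV-c|^2<4\eta^2$ and $|\mathbb E\psi|^2<4/R$, the right side of (9) is at most $6\eta$. Then (2) gives $\mathcal E_P(x)\le4\eta+6\eta+\eta\le\epsilon$. So for an inadmissible $x$, Lemma 5(b) applies to one of the tests. This proves soundness.

*3) Honest prover:* The prover computes $x$ as before. On $N_0$ fresh samples it forms empirical estimates $\hat b_i$ of the $b_i$, and sets $a_i=1/d+2\hat b_i$. These weights pass local validation. By the Chernoff bound, $a_i\ge b_i$ for all $i$, except with probability $de^{-N_0/(8d)}\le0.01$.

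It takes $\hat\mu$ to be the average of $g^-$ over $N_0$ further samples. Then $|c|^2\le B\le d$, and $|\mathbb EV-c|\le\eta$ except with probability $0.01$. Assume these two events and that of Lemma 7.

For the second test, $\mathbb E\psi_i\le b_i/\sqrt{Ra_i}\le\sqrt{b_i/R}$, so $|\mathbb E\psi|^2\le1/R$. With primes denoting independent copies, $\langle\psi,\psi'\rangle\in[0,1]$. Therefore
$$\|\mathbb E\psi\psi^\top\|_F^2=\mathbb E\langle\psi,\psi'\rangle^2\le|\mathbb E\psi|^2\le1/R .$$

For the first test, let $t_i=|g_i^-\,(g')_i^-|^{q/2}$. Then $\sum_it_i\le1$, $t_i\le Ra_i$ and $\mathbb Et_i^2\le a_i^2$. By the Cauchy–Schwarz inequality,
$$\langle V,V'\rangle^2\le\Big(\sum_it_i(t_i/a_i)^{1-2/p}\Big)^2\le\sum_ia_i(t_i/a_i)^{3-4/p}.$$
The expectation of $(t_i/a_i)^{3-4/p}$ is at most $1$ when $p\le4$, by Jensen's inequality. It is at most $R^{1-4/p}$ when $p>4$. Thus $\|\mathbb EVV^\top\|_F\le H$.

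By (9), $\|\mu-\hat\mu\|_q\le3\eta$, so local validation passes. Lemma 5(a) applies to both tests, and $x$ is admissible by Lemma 7 and (2). The total failure probability is at most $0.07$.

*4) Lower bound:* Take the first construction of Appendix C with $\alpha=0$, dimension $j\le d$ and accuracy $\epsilon j^{1/p}\le1/1600$. Replace $K$ by $j^{-1/p}K$ and $f(x,z)$ by $j^{-1/p}f(j^{1/p}x,z)$, and embed the result in $\mathbb R^d$.

This problem satisfies Assumption 1 in $\ell_p$, and its excess risks are scaled by $j^{-1/p}$. By (7), $\epsilon$-verifying it requires $n=\Omega(j^{1/2-2/p}/\epsilon^2)$. Choose $j=1$ if $p\le4$, and $j=\min\{d,\lfloor(1600\epsilon)^{-p}\rfloor\}$ otherwise. ∎
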